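# Rigidity of weak and sequential constant rank conditions for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several constraint qualifications for nonlinear semidefinite programming impose a condition from nonlinear programming along convergent sequences of eigenvectors. We study how far those of constant rank type reach beyond Robinson's condition, for a continuously differentiable matrix inequality without explicit equality constraints. The weakest of them, weak-CPLD, forces the matrix to split locally into two blocks under a continuous orthogonal change of basis. One block is a hidden equality constraint that defines a $C^1$ manifold, and on this manifold the remaining constraint can be written so that Robinson's condition holds. We also prove that weak-Robinson's condition is equivalent to Robinson's. For a single matrix inequality, sequential CPLD holds exactly when Robinson's condition holds, the matrix is locally constant, or it is locally a submersion into the traceless matrices. Quasinormality is shown not to be subject to these restrictions.

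**Key words:** Nonlinear Semidefinite Programming, Constraint Qualifications, Constant Rank, Facial Reduction, Quasinormality

**AMS subject classifications:** 90C22, 90C30, 90C46.

## 1 Introduction

Nonlinear semidefinite programming (NSDP) concerns the minimization of a function subject to a matrix inequality $G(x)\preceq0$. The standard regularity assumption is Robinson's condition [16], which yields Lagrange multipliers, error bounds and convergence of algorithms. It excludes degenerate constraints, and much recent work has looked for weaker substitutes.

One approach treats the active eigenvalues of $G(x)$ as scalar constraints and follows their eigenvectors along sequences. In this way Andreani, Haeser, Mito and Ramírez [3] obtained *weak-nondegeneracy* and *weak-Robinson's condition*. In [2] they extended the constant rank constraint qualification (CRCQ) and the constant positive linear dependence condition (CPLD) of Qi and Wei [15]. The resulting conditions are *weak-CRCQ* and *weak-CPLD*, together with the variants *seq-CRCQ* and *seq-CPLD*, which allow perturbed eigenvectors. All six conditions imply weak-CPLD. More recently, Santos [17] used limits of eigenvectors to extend the quasinormality condition of Hestenes [10], and derived error bounds, exact penalties and bounded augmented Lagrangian multipliers.

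These conditions quantify over all sequences, and their strength has mostly been assessed through small examples. This leaves a basic question: which constraints satisfy them and violate Robinson's condition? To our knowledge, it has remained open since [3] whether weak-Robinson's condition is any weaker than Robinson's.

In nonlinear programming (NLP) the situation is understood. Under constant rank assumptions, some inequalities hold as equalities on the feasible set, and rewriting them restores the Mangasarian–Fromovitz condition; see Lu [12] and Andreani, Haeser, Schuverdt and Silva [7]. Those arguments apply the constant rank theorem to a fixed list of smooth functions. They do not apply to eigenvalues, which are nonsmooth and whose eigenvectors may be discontinuous. The closest conic result is the nonlinear version of facial reduction [9] obtained in [4]. It assumes a different constant rank condition, formulated for a fixed face of the cone. Under weak-CPLD no face is given, and the relevant one may move with $x$.

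**Main Contributions.**

Throughout, $G$ is continuously differentiable and the problem has no explicit equality constraints.

- We prove a structure theorem for weak-CPLD (Theorem 2). Locally, $G(x)$ has a continuously varying invariant subspace on which the inequality is a hidden equality. Making this equality explicit gives a $C^1$ description of the feasible set that satisfies Robinson's condition.

- We prove that weak-Robinson's condition is equivalent to Robinson's (Theorem 1). The same follows for second-order cone constraints.

- For a single matrix inequality, we list all constraints that satisfy seq-CPLD or seq-CRCQ (Theorems 3 and 4). Seq-CPLD adds only two explicit families to Robinson's condition.

- We deduce that weak-CPLD implies a local error bound and relaxed quasinormality. We also give a quasinormal constraint that does not split, and another whose feasible set has no weak-CPLD description by a $C^1$ matrix function of any size.

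Two classical ideas enter the proofs. One is the exponential smoothing of the largest eigenvalue (see, e.g., [13]). The other is the observation of von Neumann and Wigner [14] that eigenvalue crossings typically have codimension two.

Section 2 fixes notation and recalls the constraint qualifications. Section 3 treats weak-Robinson's condition, Section 4 proves the structure theorem, and Section 5 classifies the sequential conditions. Section 6 contains applications and the comparison with quasinormality. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

The space $\mathbb S^m$ of real symmetric matrices carries the Frobenius inner product and norm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_m$. We write $[Y]_+$ for the projection onto the positive semidefinite cone, $\Pi_V$ for the orthogonal projector onto a subspace $V$, and $DG(x)^*$ for the adjoint of the derivative of $G$.

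A family of vectors $v=(v_1,\dots,v_p)$ is *positively dependent* if $\sum_i\omega_iv_i=0$ for some nonzero $\omega\ge0$. Otherwise it is *positively independent*. We set
$$C(v):=\Big\{j:\ \textstyle\sum_i\omega_iv_i=0\text{ for some }\omega\ge0\text{ with }\omega_j>0\Big\}.$$
Adding such vectors $\omega$ gives one whose support is exactly $C(v)$. They form a polyhedral cone generated by its nonzero elements of minimal support. Hence $C(v)$ is the union of the minimal index sets of positively dependent subfamilies.

### 2.2 Constraint qualifications based on eigenvectors

We consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad G(x)\preceq0, \tag{NSDP}$$
where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$ are of class $C^1$. We fix a point $\bar x$ of the feasible set $\mathcal F$ and put $p:=\dim\ker G(\bar x)$. If $p=0$, all conditions below are regarded as satisfied, so we assume $p\ge1$.

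Equality constraints will appear in our conclusions. A system $h(x)=0$, $G(x)\preceq0$ satisfies *Robinson's condition* at $\bar x$ if $Dh(\bar x)$ is surjective and $G(\bar x)+DG(\bar x)d\prec0$ for some $d\in\ker Dh(\bar x)$. Equivalently [8, Prop. 2.97],
$$Dh(\bar x)^\top\eta+DG(\bar x)^*\Omega=0,\quad \Omega\succeq0,\quad \langle G(\bar x),\Omega\rangle=0\quad\Longrightarrow\quad(\eta,\Omega)=0. \tag{1}$$
Problem (NSDP) is *nondegenerate* at $\bar x$ if $DG(\bar x)^*\Lambda\ne0$ for every nonzero $\Lambda\in\mathbb S^m$ with range in $\ker G(\bar x)$.

An *active frame* of $Y\in\mathbb S^m$ is an orthonormal tuple $E=(e_1,\dots,e_p)$ with $Ye_i=\lambda_i(Y)e_i$. For a unit vector $e$, let
$$v(x,e):=DG(x)^*(ee^\top).$$

**Definition 1** ([2, 3]). Each of the following conditions holds at $\bar x$ if every sequence $x^k\to\bar x$ has a subsequence with active frames $E^k$ of $G(x^k)$ that converge to some $\bar E$ and have the stated property.

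(a) *Weak-Robinson's condition* (*weak-nondegeneracy*): the family $\{v(\bar x,\bar e_i)\}_{i\le p}$ is positively (linearly) independent.

(b) *Weak-CPLD* (*weak-CRCQ*): whenever $\{v(\bar x,\bar e_i)\}_{i\in J}$ is positively (linearly) dependent, $\{v(x^k,e_i^k)\}_{i\in J}$ is linearly dependent for all large $k$.

**Definition 2** ([2]). *Seq-CPLD* (*seq-CRCQ*) is defined as in (b), for all sequences $x^k\to\bar x$ and $\Delta^k\to0$ in $\mathbb S^m$, with $E^k$ an active frame of $G(x^k)+\Delta^k$.

All six conditions imply weak-CPLD. For several matrix inequalities, one may choose frames and perturbations block by block. These blockwise conditions imply weak-CPLD for the direct sum, so Theorem 2 covers them too.

**Definition 3** ([17]). The point $\bar x$ is *quasinormal* if there are no nonzero $\omega\in\mathbb R^m_+$, sequence $x^k\to\bar x$ and orthogonal matrices $U_k\to U$ such that
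$$DG(\bar x)^*\big(U\operatorname{diag}(\omega)U^\top\big)=0,\qquad U_k^\top G(x^k)U_k=\operatorname{diag}(\alpha^k),\qquad \alpha_i^k>0\ \text{ if }\omega_i>0.$$
It satisfies *relaxed quasinormality* if there are no such data for which, in addition, $\max\{\alpha_j^k,0\}=o(\min_{\omega_i>0}\alpha_i^k)$ whenever $\omega_j=0$.

### 2.3 The active eigenvalues near a feasible point

Write $\lambda_i(x):=\lambda_i(G(x))$. Let $B$ be an open ball centered at $\bar x$ on which $\lambda_{p+1}(x)<\min\{0,\lambda_p(x)\}$; this requirement is void if $p=m$. We call $\lambda_1(x),\dots,\lambda_p(x)$ the *active eigenvalues*, whether or not $x\in B$ is feasible.

Fix $y\in B$, and let $\mu_1,\dots,\mu_{N(y)}$ be the distinct active eigenvalues at $y$. For $x$ near $y$, the invariant subspace of $G(x)$ belonging to the eigenvalues near $\mu_a$ has an orthonormal basis $\Xi_a(x)$ of class $C^1$; see [8, Example 3.140]. Put $M_a:=\Xi_a^\top G\,\Xi_a$. Since $G(y)\Xi_a(y)=\mu_a\Xi_a(y)$ and $\Xi_a^\top\Xi_a=I$,
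$$M_a(y)=\mu_aI,\qquad DM_a(y)d=\Xi_a(y)^\top\big(DG(y)d\big)\Xi_a(y). \tag{2}$$
Let $\Xi:=[\Xi_1\ \cdots\ \Xi_{N(y)}]$, and define $\mathcal A_y:\mathbb R^n\to\mathbb S^p$ by $\mathcal A_yd:=\bigoplus_aDM_a(y)d$. For block diagonal $Z$ we have
$$\mathcal A_y^*Z=DG(y)^*\big(\Xi(y)Z\,\Xi(y)^\top\big).$$

**Definition 4.** A *null multiplier* at $y\in B$ is a matrix $\Xi(y)Z\,\Xi(y)^\top$ with $Z\succeq0$ block diagonal and $\mathcal A_y^*Z=0$. Equivalently, it has the form $\sum_i\omega_ie_ie_i^\top$, where $E$ is an active frame of $G(y)$, $\omega\ge0$ and $\sum_i\omega_iv(y,e_i)=0$.

Null multipliers form a convex cone, so one of them has a range containing the ranges of all the others. We denote this range by $L(y)$. It is invariant under $G(y)$, because null multipliers commute with $G(y)$. By (1), Robinson's condition holds at $\bar x$ if and only if $L(\bar x)=\{0\}$.

Let $\mathcal R$ be the set of points of $B$ near which $N(\cdot)$ is constant.

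**Lemma 1.** *The set $\mathcal R$ is open and dense in $B$, and the active eigenvalues are $C^1$ on it. Put $g(x):=(\nabla\lambda_1(x),\dots,\nabla\lambda_p(x))$ for $x\in\mathcal R$.*

*(a) If $x\in\mathcal R$ and $E$ is any active frame of $G(x)$, then $v(x,e_i)=g_i(x)$ and $L(x)=\operatorname{span}\{e_i:i\in C(g(x))\}$.*

*(b) Let $\mathcal R\ni x^k\to y\in B$. Along a subsequence, active frames of $G(x^k)$ converge to an active frame $\bar E$ of $G(y)$, and $g(x^k)\to\bar v:=(v(y,\bar e_i))_{i\le p}$. Moreover, $\bar e_i\in L(y)$ for all $i\in C(\bar v)$.*

*Proof.* The function $N$ is bounded, integer valued and lower semicontinuous. It is therefore constant near any point at which it attains its maximum over an open set. This proves density, and openness is clear.

Near a point of $\mathcal R$, every $M_a$ is a multiple of the identity. So the active eigenvalues are $C^1$, and (2) gives $v(x,e_i)=g_i(x)$. Equal eigenvalues have equal gradients, so their indices lie all inside or all outside $C(g(x))$. The span in (a) is thus independent of the frame, and it equals $L(x)$ by Definition 4.

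Part (b) follows from compactness, continuity and Definition 4. □

## 3 Weak-Robinson's condition

An arbitrary null multiplier need not be diagonal in a limit of nearby eigenvector frames. The next lemma shows that the largest possible rank is nevertheless attained in such limits. It needs no constraint qualification.

**Lemma 2.** *For every $y\in B$ there is a sequence $\mathcal R\ni x^k\to y$ such that every accumulation point $\bar v$ of $g(x^k)$ satisfies $|C(\bar v)|\ge\dim L(y)$.*

*Proof.* We may assume $q:=\dim L(y)\ge1$. Write $\mathcal A=\mathcal A_y$, and take $Z\succeq0$ of rank $q$ with $\mathcal A^*Z=0$. Let $d^k$ minimize
$$\operatorname{tr}\exp(\mathcal Ad)+\frac1{2k}\|d\|^2,$$
and put $X_k:=\mathcal Ad^k$. Comparison with $d=0$ and stationarity give
$$\operatorname{tr}\exp X_k\le p,\qquad \|\mathcal A^*\exp X_k\|=\|d^k\|/k\le\sqrt{2p/k}. \tag{3}$$
In particular, $(\log p)I-X_k\succeq0$.

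Let $\sigma$ be the smallest positive eigenvalue of $Z$. Every unit vector $u$ in the range of $Z$ satisfies $\sigma uu^\top\preceq Z$. Since $\langle Z,X_k\rangle=0$,
$$\sigma\,u^\top\big((\log p)I-X_k\big)u\le\langle Z,(\log p)I-X_k\rangle=(\log p)\operatorname{tr}Z.$$
By the Courant–Fischer theorem, $\exp X_k$ has at least $q$ eigenvalues above a constant $\beta>0$ that does not depend on $k$.

For $x$ near $y$ and $t>0$, define
$$\Omega(x,t):=\sum_a\Xi_a(x)\exp\!\Big(\frac{M_a(x)-\mu_aI}{t}\Big)\Xi_a(x)^\top.$$
For fixed $k$, we have $\Omega(y+td^k,t)\to\Xi(y)\exp(X_k)\,\Xi(y)^\top$ as $t\downarrow0$. Choose $t_k$ small, and then $x^k\in\mathcal R$ close to $y+t_kd^k$, so that $\|x^k-y\|\le1/k$ and $\Omega(x^k,t_k)$ is within $1/k$ of this limit.

In any active frame of $G(x^k)$ we can write $\Omega(x^k,t_k)=\sum_i\omega_i^ke_i^k(e_i^k)^\top$. The vectors $\omega^k\ge0$ are bounded, and at least $q$ of their entries exceed $\beta-1/k$. By (3) and Lemma 1(a),
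$$\sum_i\omega_i^kg_i(x^k)=DG(x^k)^*\Omega(x^k,t_k)\to0.$$
Taking limits along subsequences proves the claim. □

**Theorem 1.** *Let $G$ be $C^1$ and let $\bar x$ be feasible for (NSDP). Then weak-Robinson's condition holds at $\bar x$ if and only if Robinson's condition does.*

*Proof.* Under Robinson's condition there is no nonzero null multiplier at $\bar x$. Every active frame of $G(\bar x)$ then gives a positively independent family.

If Robinson's condition fails, then $\dim L(\bar x)\ge1$. Take the sequence of Lemma 2 with $y=\bar x$. By Lemma 1(a), every limit of active frames along this sequence gives a positively dependent family. □

*Remark 1.* Theorem 1 also settles the corresponding question for second-order cone constraints $s^j(x)\in\{(s_0,\bar s):s_0\ge\|\bar s\|\}$, studied in [5]. There the condition asks for positive independence of the vectors $Ds^j(\bar x)^\top(1,\pm w_j)$ that belong to active eigenvalues, where $(1,\pm w_j)$ are limiting eigendirections.

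Replace each constraint by
$$-\begin{pmatrix}s_0&\bar s^\top\\ \bar s&s_0I\end{pmatrix}\preceq0.$$
This preserves Robinson's condition. Up to a common sign, the eigenvectors $(1,\pm w_j)/\sqrt2$ produce the vectors above. The other eigenvectors are active only if $s^j(\bar x)=0$, and they produce the average of the two. Adding such averages preserves positive independence, so Theorem 1 applies to the direct sum.

## 4 The structure of constraints satisfying weak-CPLD

We now state the main result. Blocks and systems of size zero are understood to be absent.

**Theorem 2.** *Let $G$ be $C^1$, and suppose that weak-CPLD holds at a feasible point $\bar x$ of (NSDP). Put $q:=\dim L(\bar x)$. Then there is a neighborhood $\mathcal U$ of $\bar x$ with the following properties.*

*(a) We have $\dim L(x)=q$ on $\mathcal U$. There is a continuous orthogonal matrix function $[Q(x)\ P(x)]$, with the columns of $Q(x)$ spanning $L(x)$, such that*
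$$[Q(x)\ P(x)]^\top G(x)\,[Q(x)\ P(x)]=\begin{pmatrix}G_0(x)&0\\0&G_1(x)\end{pmatrix}.$$

*(b) There are a $C^1$ map $h:\mathcal U\to\mathbb R^s$ with surjective derivative and a constant $\gamma>0$ such that, on $\mathcal U$,*
$$\lambda_1(G_0(x))\ge\gamma\|h(x)\|\qquad\text{and}\qquad G_0(x)\preceq0\iff G_0(x)=0\iff h(x)=0.$$

*(c) With the constant matrix $\bar P:=P(\bar x)$,*
$$\mathcal F\cap\mathcal U=\{x\in\mathcal U:\ h(x)=0,\ \bar P^\top G(x)\bar P\preceq0\},$$
*and this system satisfies Robinson's condition at $\bar x$.*

*(d) We have $u^\top(DG(\bar x)d)u'=0$ for all $d\in\mathbb R^n$, $u\in\ker G(\bar x)\cap L(\bar x)^\perp$ and $u'\in L(\bar x)$.*

The main difficulty is (a). We first turn weak-CPLD into a uniform statement about eigenvalue gradients.

**Lemma 3.** *Suppose that weak-CPLD holds at $\bar x$. After shrinking $B$, there is $c>0$ such that*
$$\operatorname{dist}\big(0,\operatorname{conv}\{g_i(x):i\in J\}\big)\notin(0,c) \tag{4}$$
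*for all $x\in\mathcal R$ and all nonempty $J\subset\{1,\dots,p\}$. Consequently, if $x^k\in\mathcal R$ and $g(x^k)\to\bar v$, then $C(g(x^k))=C(\bar v)$ for all large $k$.*

*Proof.* Otherwise there are $\mathcal R\ni x^k\to\bar x$ and sets $J_k$ for which the distance lies in $(0,1/k)$. Let $z^k\ne0$ be the point of the convex hull nearest to the origin. By Carathéodory's theorem, $z^k$ is a convex combination of an affinely independent subfamily lying in the hyperplane $\langle z^k,\cdot\rangle=\|z^k\|^2$. This hyperplane misses the origin, so the subfamily is linearly independent.

Pass to a subsequence on which its index set $I$ is constant. By Lemma 1(a), every limit of active frames gives a family that is positively dependent on $I$. This contradicts weak-CPLD and proves (4).

The distance in (4) depends continuously on the family. Hence $g(x^k)$ and $\bar v$ have the same positively dependent index sets for large $k$, and these sets determine $C$. □

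For $x\in\mathcal R$, put $\nu(x):=|C(g(x))|=\dim L(x)$. The set $\mathcal R$ can have infinitely many components, and the next step compares them across eigenvalue crossings.

**Lemma 4.** *Under (4), the function $\nu$ is constant on $\mathcal R$.*

*Proof.* Call $y\in B$ *good* if $\nu$ is constant on the intersection of $\mathcal R$ with some neighborhood of $y$. Good points form an open set. Since $\mathcal R$ is dense, $\nu$ determines a locally constant function $\tilde\nu$ on this set. As $B$ is connected, it suffices to show that every point is good.

For $y\in B$ and $x$ near $y$, let $T(x)$ be the direct sum of the traceless parts of the blocks $M_a(x)$. Then $T$ is $C^1$ and $T(y)=0$. Moreover, $T(x)\ne0$ implies $N(x)>N(y)$.

If $DT(y)=0$, then by (2) the vector $v(y,e)$ is the same for all unit vectors $e$ in a given active eigenspace. By Lemma 1(b), $g(x)$ has a limit as $\mathcal R\ni x\to y$. So $y$ is good by Lemma 3. In particular, all points of $\mathcal R$ are good, and $\nu$ is locally constant on $\mathcal R$.

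Suppose that some point is not good, and choose such a point $y$ with $N(y)$ maximal. Then $DT(y)\ne0$, and all nearby points with $T(x)\ne0$ are good. We show that $\tilde\nu$ is constant on a dense open subset of a neighborhood of $y$. Since $\nu$ is locally constant on the open set $\mathcal R$, this makes $y$ good, a contradiction.

*Case 1: $\operatorname{rank}DT(y)\ge2$.* Two entries of $T$ can serve as the first two coordinates of a $C^1$ chart around $y$. In a small coordinate cube, the set on which they do not both vanish is open, dense and connected. It consists of good points, so $\tilde\nu$ is constant on it.

*Case 2: $\operatorname{rank}DT(y)=1$.* There are vectors $b_a$ and $\ell\ne0$, and a nonzero matrix $A=\bigoplus_aA_a$ with traceless blocks, such that
$$DM_a(y)d=\langle b_a,d\rangle I+\langle\ell,d\rangle A_a.$$
Use $\tau(x):=\langle A,T(x)\rangle$ as the first coordinate of a chart. In a small cube, the sets $\{\tau>0\}$ and $\{\tau<0\}$ are connected and consist of good points. Their union is dense, so it remains to compare the values of $\tilde\nu$ on them.

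Choose $d$ with $\langle\ell,d\rangle=1$, and points $x^k_\pm\in\mathcal R$ with $x_\pm^k=y\pm d/k+o(1/k)$. Then $kT(x_\pm^k)\to\pm A$, so the two sequences eventually lie on opposite sides. A limit of active frames along either sequence consists of vectors $\Xi_a(y)u$, where $u$ runs through an orthonormal eigenbasis of $A_a$. The limit family therefore consists of the vectors $b_a+\alpha\ell$, where $\alpha$ runs through the eigenvalues of $A_a$ with multiplicity. Up to order, this family is the same for both signs. By Lemma 3, the two values of $\tilde\nu$ agree. □

**Proposition 1.** *Under (4), $\dim L(y)=q$ for every $y\in B$, and $y\mapsto\Pi_{L(y)}$ is continuous on $B$.*

*Proof.* Let $\nu_0$ be the constant value of $\nu$, and fix $y\in B$. By Lemmas 1 and 3, every limit of $\Pi_{L(x)}$ as $\mathcal R\ni x\to y$ is a projector of rank $\nu_0$ with range in $L(y)$. By Lemmas 2 and 3, $\nu_0\ge\dim L(y)$. Hence $\dim L(y)=\nu_0$, and the choice $y=\bar x$ gives $\nu_0=q$. It also follows that
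$$\Pi_{L(y)}=\lim_{\mathcal R\ni x\to y}\Pi_{L(x)}\qquad\text{for every }y\in B.$$
Given $y^k\to y$, we can thus pick $x^k\in\mathcal R$ with $\|x^k-y^k\|+\|\Pi_{L(x^k)}-\Pi_{L(y^k)}\|\le1/k$. This yields $\Pi_{L(y^k)}\to\Pi_{L(y)}$. □

*Proof of Theorem 2.* Write $\Pi(x):=\Pi_{L(x)}$. If $q=0$, Robinson's condition holds and the result follows from Proposition 1. Assume $q\ge1$.

*Step 1: proof of (a) and (d).* Take orthonormal bases $\bar Q$ of $L(\bar x)$ and $\bar P$ of $L(\bar x)^\perp$. Orthonormalizing $\Pi(x)\bar Q$ and $(I-\Pi(x))\bar P$ gives continuous $Q(x)$ and $P(x)$ near $\bar x$. Since $L(x)$ is invariant under $G(x)$, (a) follows.

For $u,u'$ as in (d), the relation $G\Pi=\Pi G$ gives
$$u^\top\big(G(x)-G(\bar x)\big)\Pi(x)u'=u^\top\Pi(x)\big(G(x)-G(\bar x)\big)u'.$$
Put $x=\bar x+td$, divide by $t$, and let $t\to0$. This proves (d).

*Step 2: a differentiable measure of the first block.* Although $Q$ is only continuous, the function $\phi:=\frac12\|G_0\|^2$ is $C^1$. To see this, let $S:=Q(y)^\top Q(x)$, which is invertible for $x,y$ near $\bar x$. Invariance gives
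$$Q(y)^\top\big(G(x)^j-G(y)^j\big)Q(x)=S\,G_0(x)^j-G_0(y)^jS,\qquad j=1,2. \tag{5}$$
Take $j=2$, multiply by $S^{-1}$, and take traces:
$$2\big(\phi(x)-\phi(y)\big)=\operatorname{tr}\Big(S^{-1}Q(y)^\top\big(G(x)^2-G(y)^2\big)Q(x)\Big).$$
Letting $x\to y$ shows that $\phi$ is differentiable, with the continuous gradient $\nabla\phi(y)=DG(y)^*(G(y)\Pi(y))$.

Define $\mathcal B_yd:=Q(y)^\top(DG(y)d)Q(y)$, and put
$$\mathcal B:=\mathcal B_{\bar x},\qquad\mathcal T:=\ker\mathcal B,\qquad\mathcal N:=\mathcal T^\perp.$$
We claim that
$$\|\Pi_{\mathcal T}\nabla\phi(x)\|\le\tfrac12\|\nabla\phi(x)\|\qquad\text{for }x\text{ near }\bar x. \tag{6}$$
By continuity, it suffices to consider $x\in\mathcal R$. With $C:=C(g(x))$, we have $\nabla\phi(x)=\sum_{i\in C}\lambda_i(x)g_i(x)$. Adding a large multiple of a vanishing nonnegative combination with support $C$ makes all coefficients nonnegative. Carathéodory's theorem then gives
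$$\nabla\phi(x)=\sum_{i\in I}\beta_ig_i(x),\qquad\beta\ge0,\quad I\subset C,$$
with $\{g_i(x)\}_{i\in I}$ linearly independent. By (4), $c\sum_i\beta_i\le\|\nabla\phi(x)\|$.

For $i\in C$, the eigenvector $e_i$ equals $Q(x)u$ for a unit vector $u$, so $\langle g_i(x),w\rangle=u^\top(\mathcal B_xw)u$. Since $\mathcal B_x\to\mathcal B$ and $\mathcal B$ vanishes on $\mathcal T$, we get $\|\Pi_{\mathcal T}g_i(x)\|\le c/2$ near $\bar x$. This proves (6).

*Step 3: the zero set of the first block.* By the definition of $L(\bar x)$, there is $\bar Z\succ0$ in $\mathbb S^q$ with $\mathcal B^*\bar Z=0$. Thus $\mathcal Bd\preceq0$ implies $\mathcal Bd=0$. By compactness, there is $\gamma>0$ such that
$$\lambda_1(\mathcal Bz)\ge2\gamma\|z\|\qquad\text{for all }z\in\mathcal N. \tag{7}$$
As $x,y\to\bar x$, we have $S\to I$ and $G(x)-G(y)=DG(\bar x)(x-y)+o(\|x-y\|)$. So (5) with $j=1$ shows that, on a small ball around $\bar x$,
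$$G_0(y)=0\quad\Longrightarrow\quad\|G_0(x)-\mathcal B(x-y)\|\le\tfrac\gamma2\|x-y\|. \tag{8}$$
Shrink the ball so that (6) holds on it and every $\mathcal B_y$ is injective on $\mathcal N$.

Write $x=\bar x+z+w$ with $z\in\mathcal N$ and $w\in\mathcal T$. Choose $r>0$ so that the closure of $\mathcal U:=\{\|z\|<r,\ \|w\|<r\}$ lies in that ball. For $\|w\|<r$, define
$$\psi(w):=\min_{z\in\mathcal N,\ \|z\|\le r}\phi(\bar x+z+w).$$
By (7), and (8) with $y=\bar x$, we have $\|G_0\|\ge\gamma r$ when $\|z\|=r$, and $\|G_0\|\le\gamma r/2$ when $z=0$. Every minimizer therefore has $\|z\|<r$ and satisfies $\Pi_{\mathcal N}\nabla\phi=0$. By (6), it satisfies $\nabla\phi=0$.

Keeping such a minimizer fixed gives $\psi(w')\le\psi(w)+o(\|w'-w\|)$. The function $\psi$ is Lipschitz, and this inequality shows that its derivative along any segment vanishes wherever it exists. Hence $\psi\equiv\psi(0)=0$.

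For each $w$ there is thus $\zeta(w)\in\mathcal N$ with $\|\zeta(w)\|<r$ and $G_0(\bar x+\zeta(w)+w)=0$. Taking this point as $y$ in (8), and using (7), we obtain
$$\lambda_1\big(G_0(\bar x+z+w)\big)\ge\gamma\|z-\zeta(w)\|.$$
So $\zeta(w)$ is unique, and the inequality and equivalences in (b) hold for
$$h(x):=z-\zeta(w)\in\mathcal N\cong\mathbb R^s.$$

*Step 4: smoothness of $h$.* Let $x,y\in\mathcal U$ be zeros of $G_0$, and write $x-y=\delta z+\delta w$. By (7) and (8),
$$2\gamma\|\delta z\|\le\tfrac\gamma2\big(\|\delta z\|+\|\delta w\|\big),$$
so $\zeta$ is Lipschitz. By (5), $Q(y)^\top(G(x)-G(y))Q(x)=0$. Hence $\mathcal B_y(\delta z+\delta w)=o(\|\delta w\|)$ as $x\to y$, and
$$\delta z=-\big(\mathcal B_y|_{\mathcal N}\big)^{\dagger}\mathcal B_y\,\delta w+o(\|\delta w\|).$$
Here $\dagger$ denotes the pseudoinverse, which is continuous on injective maps. So $\zeta$ is $C^1$ with $D\zeta(0)=0$. Therefore $h$ is $C^1$ with surjective derivative, and $Dh(\bar x)=\Pi_{\mathcal N}$. This completes (b).

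*Step 5: proof of (c).* Feasible points of $\mathcal U$ satisfy $h(x)=0$ by (b). If $h(x)=0$, then $L(x)\subset\ker G(x)$. Also $\mathbb R^m=L(x)\oplus\operatorname{range}\bar P$, because $\bar Q^\top Q(x)$ is invertible. For such $x$, the inequalities $G(x)\preceq0$ and $\bar P^\top G(x)\bar P\preceq0$ are therefore equivalent.

To verify (1) for the reduced system, let $\eta+DG(\bar x)^*\Omega=0$, where $\eta\in\mathcal N$ and $\Omega\succeq0$ has range in $\ker G(\bar x)\cap L(\bar x)^\perp$. Since $\mathcal N$ is the range of $\mathcal B^*$, we can write $\eta=\mathcal B^*\Lambda$. For large $t$,
$$\Omega+\bar Q(\Lambda+t\bar Z)\bar Q^\top$$
is a null multiplier at $\bar x$, so its range lies in $L(\bar x)$. This forces $\Omega=0$, and then $\eta=0$. □

*Remark 2.* The subspace $L(x)$ can move along the feasible set. Let $R(x)$ be the rotation by the angle $x_2$ in the plane of the last two coordinates of $\mathbb R^3$, and let
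$$G(x)=R(x)\operatorname{diag}(x_1,-x_1,x_2)R(x)^\top.$$
The columns of $R(x)$ give constant vectors $v(x,e_i)$, so weak-CPLD holds at the origin. The first two columns span $L(x)$.

When the linearized constraint has no block structure, only the two extreme cases remain.

**Corollary 1.** *Suppose that weak-CPLD holds at $\bar x$, and that no proper nonzero subspace of $\mathbb R^p$ is invariant under all matrices $\mathcal A_{\bar x}d$. Then either Robinson's condition holds at $\bar x$, or $\mathcal F$ is locally a $C^1$ manifold on which $G$ has constant rank.*

*Proof.* By Theorem 2(d), $L(\bar x)$ is $\{0\}$ or $\ker G(\bar x)$. In the second case $\bar P^\top G(x)\bar P\prec0$ near $\bar x$, and the claim follows from (b) and (c). □

## 5 The sequential conditions

In this section $G(x)\preceq0$ is treated as a single matrix inequality, so the perturbations in Definition 2 range over all of $\mathbb S^m$. They can rotate the frames freely, as observed in [2]. Analyticity then spreads a dependence to all frames.

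**Lemma 5.** *Suppose that seq-CPLD (seq-CRCQ) holds at $\bar x$. Let $\bar e_1,\dots,\bar e_r\in\ker G(\bar x)$ be orthonormal, with $\{v(\bar x,\bar e_i)\}_{i\le r}$ positively (linearly) dependent. Then, for all $x$ in a neighborhood of $\bar x$ and all orthonormal $e_1,\dots,e_r\in\mathbb R^m$, the family $\{v(x,e_i)\}_{i\le r}$ is linearly dependent.*

*Proof.* We first prove this for $(x,e)$ near $(\bar x,\bar e)$. Otherwise independence holds along a sequence $(x^k,e^k)\to(\bar x,\bar e)$. Extend the tuples $e^k$ to $m\times p$ matrices $E_k$ with orthonormal columns that converge to a basis of $\ker G(\bar x)$. The matrices
$$Y_k:=\tfrac1kE_k\operatorname{diag}(p,\dots,1)E_k^\top+(I-E_kE_k^\top)G(\bar x)(I-E_kE_k^\top)$$
converge to $G(\bar x)$. Up to signs, $E_k$ is the only active frame of $Y_k$. The choice $\Delta^k:=Y_k-G(x^k)$ contradicts Definition 2.

For fixed $x$ near $\bar x$, the Gram determinant of $\{v(x,R\bar e_i)\}_{i\le r}$ is analytic in $R\in SO(m)$ and vanishes near the identity. It therefore vanishes identically. Up to signs, every orthonormal $r$-tuple has the form $(R\bar e_i)_{i\le r}$. □

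**Theorem 3.** *For a single $C^1$ matrix inequality, seq-CPLD holds at a feasible point $\bar x$ if and only if at least one of the following holds:*

*(a) Robinson's condition holds at $\bar x$;*

*(b) $G$ is constant near $\bar x$;*

*(c) $\operatorname{tr}G\equiv0$ near $\bar x$, and $DG(\bar x)$ maps onto the space of traceless symmetric matrices.*

*Proof.* In case (a), no limit family is positively dependent. In case (b), all vectors $v(x,e)$ vanish. In case (c), $G(\bar x)=0$ and $\ker DG(\bar x)^*=\mathbb RI$. The only dependent subfamily is then the full one, and it stays dependent because $\sum_iv(x,e_i)=\nabla\operatorname{tr}G(x)=0$. So each case implies seq-CPLD, and (b) and (c) also imply seq-CRCQ.

Conversely, assume that seq-CPLD holds and Robinson's condition fails. Let $\Omega$ be a nonzero null multiplier at $\bar x$ of minimal rank $r$, and let $\bar V$ be its range. For an $r$-dimensional subspace $V\subset\mathbb R^m$, put
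$$\mathcal K(x,V):=\{\Lambda\in\mathbb S^m:\ \operatorname{range}\Lambda\subset V,\ DG(x)^*\Lambda=0\}.$$
We have $\mathcal K(\bar x,\bar V)=\mathbb R\Omega$. Indeed, for any other element $\Lambda$, some $\Omega+t\Lambda$ would be a nonzero null multiplier of smaller rank. By semicontinuity of rank, $\dim\mathcal K(x,V)\le1$ for $(x,V)$ near $(\bar x,\bar V)$.

Apply Lemma 5 to the eigenvectors of $\Omega$ in $\bar V$. For every orthonormal basis of $V$, the space $\mathcal K(x,V)$ contains a nonzero matrix that is diagonal in this basis. Its generator is thus diagonal in every such basis, which means that
$$\mathcal K(x,V)=\mathbb R\,\Pi_V\qquad\text{for }(x,V)\text{ near }(\bar x,\bar V). \tag{9}$$

If $r=m$, then $G(\bar x)=0$ and (9) gives (c).

If $r<m$, let $Y=DG(x)d$. By (9), $\langle Y,\Pi_V\rangle=0$ for $V$ near $\bar V$, and hence for all $r$-dimensional $V$ by analyticity. Every sum of $r$ eigenvalues of $Y$ is then zero. Since $r<m$, the eigenvalues are all equal, and so $Y=0$. This gives (b). □

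**Theorem 4.** *For a single $C^1$ matrix inequality, seq-CRCQ holds at a feasible point $\bar x$ if and only if $\bar x$ is nondegenerate, or (b) or (c) of Theorem 3 holds, or*

*(d) Robinson's condition holds at $\bar x$, and $DG(x)$ has rank one for all $x$ near $\bar x$.*

*Proof.* Nondegeneracy excludes dependent limit families, and (b) and (c) were treated above. Under (d), no vector of a limit family vanishes, while any two vectors $v(x,e)$ and $v(x,e')$ are dependent. So each case implies seq-CRCQ.

Conversely, assume seq-CRCQ. By Theorem 3, we may suppose that Robinson's condition holds and nondegeneracy fails. Among the nonzero $\Lambda$ with range in $\ker G(\bar x)$ and $DG(\bar x)^*\Lambda=0$, choose one of minimal rank $r$. Let $V$ be its range. By (1), $\Lambda$ is indefinite.

By Lemma 5, every orthonormal basis of $V$ satisfies a nontrivial relation $\sum_i\omega_iv(\bar x,e_i)=0$. By minimality of $r$, no coefficient of such a relation vanishes. Hence $\omega$ is unique up to scale, and each ratio $\omega_i/\omega_j$ is a continuous nonvanishing function of the basis.

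Since $SO(r)$ is connected and the signs of the $e_i$ are irrelevant, each ratio has constant sign. Permuting the basis shows that this sign is the same for all pairs $i\ne j$. It is negative because $\Lambda$ is indefinite, and this forces $r=2$.

Fix $x$ near $\bar x$. By Robinson's condition, the range of $DG(x)$ contains a matrix $A$ that is negative definite on $V$. Let $Y$ be any matrix in this range. After subtracting a multiple of $A$, we may assume $\langle Y,\Pi_V\rangle=0$. Lemma 5 gives
$$(e^\top Ae)(u^\top Yu)=(u^\top Au)(e^\top Ye)\qquad\text{for all orthonormal }e,u\in\mathbb R^m.$$
If $e,u$ form a basis of $V$, then $u^\top Yu=-e^\top Ye$, and the identity yields $e^\top Ye=0$. For an arbitrary unit vector $u$, choose a unit vector $e\in V$ orthogonal to it. The identity now yields $u^\top Yu=0$. Hence $Y=0$, and $DG(x)$ has rank one. □

## 6 Applications and comparison with quasinormality

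Theorem 2 determines which feasible sets can be described under weak-CPLD.

**Corollary 2.** *A set coincides near one of its points $\bar x$ with $\{G\preceq0\}$, for some $C^1$ matrix function $G$ satisfying weak-CPLD at $\bar x$, if and only if it coincides near $\bar x$ with $\{h=0,\ \tilde G\preceq0\}$ for some $C^1$ system satisfying Robinson's condition at $\bar x$.*

*Proof.* One direction is Theorem 2(c). For the other, take $G=\operatorname{diag}(h)\oplus\operatorname{diag}(-h)\oplus\tilde G$. Use frames made of coordinate vectors in the first two blocks and eigenvectors of $\tilde G$ in the third. By (1), a positively dependent limit subfamily must contain both vectors associated with some $h_i$. It stays dependent at nearby points. □

In [2], the error bound was obtained under seq-CPLD. By Theorem 3, for a single matrix inequality this adds little to Robinson's theorem. The structure theorem gives the error bound under weak-CPLD. The passage to relaxed quasinormality below extends an implication known in NLP; see [6] and the account in [11].

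**Corollary 3.** *If weak-CPLD holds at $\bar x$, then there is $\kappa>0$ such that*
$$\operatorname{dist}(x,\mathcal F)\le\kappa\|[G(x)]_+\|\qquad\text{for all }x\text{ near }\bar x,$$
*and $\bar x$ satisfies relaxed quasinormality.*

*Proof.* By Theorem 2(c) and Robinson's theorem [16], $\operatorname{dist}(x,\mathcal F)$ is locally bounded by a multiple of $\|h(x)\|+\|[\bar P^\top G(x)\bar P]_+\|$. The second term is at most $\|[G(x)]_+\|$. By Theorem 2(b), the first is at most $\|[G(x)]_+\|/\gamma$.

Suppose that relaxed quasinormality fails, with data as in Definition 3. Put $\Omega_k:=U_k\operatorname{diag}(\omega)U_k^\top$, and let $y^k$ be a feasible point nearest to $x^k$. For some $a>0$ and all large $k$,
$$0<a\|[G(x^k)]_+\|\le\langle\Omega_k,G(x^k)\rangle\le\langle\Omega_k,G(x^k)-G(y^k)\rangle=o(\|x^k-y^k\|).$$
The last step uses $DG(\bar x)^*\Omega_k\to0$. This contradicts the error bound. □

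By [17, Theorem 9], the safeguarded augmented Lagrangian method of that paper has bounded multipliers along any subsequence converging to a feasible point that satisfies relaxed quasinormality. The same conclusion therefore holds under weak-CPLD.

Quasinormality is also defined through limits of eigenvectors, but it does not force the structure of Theorem 2. In the first example, the degenerate part is coupled to the rest of the matrix.

**Example 1.** Consider $\bar x=0$ and
$$G(x)=\begin{pmatrix}-x_1&x_2&x_3\\x_2&x_2&x_3\\x_3&x_3&-x_2\end{pmatrix}=:\begin{pmatrix}-x_1&b^\top\\b&K\end{pmatrix}.$$
The null multipliers at $\bar x$ are the nonnegative multiples of $\operatorname{diag}(0,1,1)$.

(i) *Weak-CPLD fails.* The block $b$ has nonzero derivative, which violates Theorem 2(d).

(ii) *Quasinormality holds.* Otherwise $G(x^k)V_k=V_k\Sigma_k$ with $\Sigma_k\succ0$ diagonal and
$$V_k=\begin{pmatrix}\theta_k^\top\\R_k\end{pmatrix},$$
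where $\theta_k\to0$ and $R_k$ tends to an orthogonal $2\times2$ matrix. The last two rows read $b_k\theta_k^\top+K_kR_k=R_k\Sigma_k$. Since $K_k$ is traceless, $\operatorname{tr}\Sigma_k=\theta_k^\top R_k^{-1}b_k$. Thus $b_k\ne0$ and $\Sigma_k=o(\|b_k\|)$. It follows that $K_k=o(\|b_k\|)$, whereas $\|K_k\|=\sqrt2\|b_k\|$.

In the second example, no other choice of matrix function restores weak-CPLD.

**Example 2.** Consider $\bar x=0$ and $G(x)=\operatorname{diag}(-x_2,\ x_2-x_1^2)$, with feasible set $\{0\le x_2\le x_1^2\}$.

(i) *Quasinormality holds.* A vanishing nontrivial combination of the two gradients involves both constraints, and they are never violated together. This is quasinormality in the NLP sense, which agrees with Definition 3 for diagonal constraints [17, Theorem 1].

(ii) *No $C^1$ matrix inequality describing this set satisfies weak-CPLD at $\bar x$.* Otherwise Corollary 2 would give a description satisfying Robinson's condition. It could contain no equalities, because the set has interior points arbitrarily close to $\bar x$. The tangent cone at $\bar x$ would then have nonempty interior, but it is a line.

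The difference persists for generic derivatives, as a dimension count in the spirit of [1] shows.

**Theorem 5.** *Let $n\ge p\ge2$. There is a Lebesgue null set of linear maps $\mathbb R^n\to\mathbb S^p$ such that, whenever $\mathcal A_{\bar x}$ lies outside it, $\bar x$ is quasinormal, and weak-CPLD holds at $\bar x$ if and only if Robinson's condition does. If also $n<p(p+1)/2$, then Robinson's condition fails for a nonempty open set of maps $\mathcal A_{\bar x}$.*

*Proof.* Write $\mathcal A=\mathcal A_{\bar x}$ and $\bar p=p(p+1)/2$.

Suppose that quasinormality fails. Then $x^k\ne\bar x$, and we may assume $(x^k-\bar x)/\|x^k-\bar x\|\to d$. Positive eigenvalues are active, so the columns of $U$ with $\omega_i>0$ have the form $\Xi(\bar x)u_i$. Dividing the eigenvalue equations of $M_1(x^k)$ by $\|x^k-\bar x\|$ gives $(\mathcal Ad)u_i=a_iu_i$ with $a_i\ge0$. The matrix $Z:=\sum_{\omega_i>0}\omega_iu_iu_i^\top$ satisfies $\mathcal A^*Z=0$, so $\sum_i\omega_ia_i=0$. After normalization,
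$$\|d\|=\|Z\|=1,\qquad\mathcal A^*Z=0,\qquad(\mathcal Ad)Z=0. \tag{10}$$

The pairs $(X,Z)$ of symmetric matrices with $XZ=0$, $\|Z\|=1$ and $\operatorname{rank}Z=r$ form a semialgebraic set of dimension
$$r(p-r)+\tfrac{r(r+1)}2-1+\tfrac{(p-r)(p-r+1)}2=\bar p-1.$$
Given $(d,X,Z)$, the maps with $\mathcal Ad=X$ and $\mathcal A^*Z=0$ form an affine space of dimension $(n-1)(\bar p-1)$. So the maps that admit (10) form a semialgebraic set of dimension at most
$$(n-1)+(\bar p-1)+(n-1)(\bar p-1)=n\bar p-1,$$
which is a null set.

Next fix $d\ne0$, and consider the property that the vectors $\mathcal A^*((\mathcal Ad)^j)$, $0\le j<p$, are linearly independent. It holds if $\mathcal A$ maps onto the diagonal matrices and $\mathcal Ad$ has distinct diagonal entries. Its failure is a polynomial condition, so it holds for almost every $\mathcal A$. It implies that $\mathcal Ad$ has simple eigenvalues, with unit eigenvectors $u_i$ for which the vectors $\mathcal A^*(u_iu_i^\top)$ are independent.

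These vectors are the limits of $g_i(x^k)$ along $\mathcal R\ni x^k=\bar x+d/k+o(1/k)$. Hence $L(x^k)=\{0\}$ for large $k$. Under weak-CPLD, Theorem 2(a) gives $L(\bar x)=\{0\}$, which is Robinson's condition. The converse always holds.

Finally, if $n<\bar p$, there is an injective $\mathcal A$ with traceless values. It satisfies $\lambda_1(\mathcal Ad)>0$ for all unit $d$. This property is open in $\mathcal A$ and excludes Robinson's condition. □

## 7 Conclusions

For $C^1$ matrix inequalities, the weak and sequential conditions of [2, 3] stay close to Robinson's condition. Weak-Robinson's condition coincides with it, and for a single matrix inequality seq-CPLD adds two explicit families. Under weak-CPLD, all the degeneracy lies in an orthogonal block that acts as an equality constraint. Locally, these conditions therefore cover no feasible sets beyond those covered by Robinson's condition with equalities. Quasinormality does cover new ones.

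Some questions are not treated here. We have not classified the ways in which the hidden equality block can be written, nor the constraints that satisfy weak-nondegeneracy. It would also be useful to know whether the splitting and the manifold in Theorem 2 inherit higher smoothness from $G$, which matters for second-order analysis.
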